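\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Regret}{\operatorname{Regret}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\eqr}[1]{Eq.~\eqref{eq:#1}}

\title{Minimax Regret with a Budget of Switches:\\
Fixed Batches Are Optimal for Every Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online linear optimization against an adaptive adversary when the player may change its action fewer than $K$ times in $T$ rounds. The simplest strategy cuts the rounds into $K$ equal batches and has regret about $(T/K)V(K)$, where $V(K)$ is the value of the ordinary $K$-round game. We determine whether choosing the switching times adaptively can do better. When the gradients are bounded in any norm, the minimax regret is at least $\frac17(T/K)V(K)$, for every decision set, every dimension and all $K\le T$. For each fixed norm and decision set, batching also attains the exact leading constant as $K\to\infty$. Matching rates were previously known for the Euclidean ball and the cube, and the constant was unknown even for the cube.

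Symmetry of the gradient set is exactly what makes this true. For a convex body around the origin that is not symmetric, there is a decision set on which adaptive switching has a strictly smaller leading constant. We solve the asymmetric game asymptotically in one dimension, where the advantage over batching can be arbitrarily large.
\end{abstract}

\section{Introduction}

A learner that can seldom revise its decision must choose when to revise it, as well as what to play. It can follow a calendar, or it can watch the data and move when something has changed. In this work we show that against norm-bounded gradients the calendar is minimax optimal: up to a universal factor always, and up to $1+o(1)$ as the number of revisions grows.

On round $t=1,\dots,T$ the player picks $x_t\in\X\subseteq\R^d$. The adversary sees $x_t$ and picks $g_t$ from a compact convex set $\G\subset\R^d$ containing the origin. With $g_{s:t}=g_s+\dots+g_t$, the payoff to the adversary is
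\begin{equation}\label{eq:regret}
\Regret=\sum_{t=1}^T g_t\cdot x_t-L(g_{1:T}).
\end{equation}
In the \emph{standard game}, $\X$ is compact and convex and $L(z)=\min_{x\in\X}z\cdot x$. By linearization, this game has the same value as online convex optimization with subgradients in $\G$. In the \emph{unconstrained game}, $\X=\R^d$ and the benchmark $L:\R^d\to\R$ is any concave function. A \emph{switch} is a round with $x_t\ne x_{t-1}$, and the player is allowed at most $K-1$ switches, where $1\le K\le T$. We call $\G$ \emph{symmetric} if $\G=-\G$, as when it is the unit ball of a norm.

\paragraph{Outline and Summary of Results}
Section~\ref{sec:sched} explains why adaptive switching defeats the usual lower bounds, and how an idea of \citet{mcmahan} gets around this. Section~\ref{sec:gen} turns the idea into a general theorem. Section~\ref{sec:values} applies it in three ways, summarized in Figure~\ref{fig:results}.

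Section~\ref{sec:const} finds the minimax regret of every standard game with symmetric $\G$ up to a universal factor, and gives an analogous statement for unconstrained games. Section~\ref{sec:sharp} shows that the leading constant is that of the game with no budget. Section~\ref{sec:asym} shows that both conclusions fail without symmetry. Appendix~\ref{ap:exp} extends the universal bound to budgets that hold only in expectation.

\begin{figure}[t]
\centering\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|llll|}
\hline
setting & $\X$ & $\G$ & minimax value\\
\hline
any norm, all $K\le T$ & any & symmetric & in $\big[\frac{T}{7K}V(K),\ \lceil\frac TK\rceil V(K)\big]$\\
any norm, $K\to\infty$ & any & symmetric & $\sim V(K)\sqrt{Q/K}$\\
Littlestone dimension $D$ & $\operatorname{conv}\mathcal H$ & $L_1$ ball & $\Theta\big(T\min\{1,\sqrt{D/K}\}\big)$\\
hypercube & $[-1,1]^d$ & $[-1,1]^d$ & $\sim d\sqrt{2Q/\pi}$\\
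many experts & simplex & $[-1,1]^d$ & $\sim\sqrt{2Q\ln d}$\\
asymmetric interval & $[-1,1]$ & $[-b,a]$ & $\sim\frac{2ab}{a+b}\sqrt{2Q/\pi}$\\
\hline
\end{tabular}
\caption{Minimax regret with fewer than $K$ switches. Here $Q=Q(T,K)$ is the sum of the squared lengths of $K$ balanced batches, which is $T^2/K$ when $K$ divides $T$. The limiting regimes are specified in Section~\ref{sec:values}.}\label{fig:results}
\end{figure}

\paragraph{The Minimax Value of the Game}
Let $V(T,K)$ be the infimum, over deterministic strategies that respect the budget, of the supremum of \eqr{regret} over $\G^T$. The game has perfect information, so randomization does not help the player. Let $V_\alpha(K)$ be the value of the ordinary $K$-round game, with no budget and gradient set $\alpha\G$. It is nondecreasing in $\alpha$. We write $V(K)=V_1(K)=V(K,K)$. In the standard game $V_\alpha(K)=\alpha V(K)$.

A partition of the rounds into $K$ consecutive batches is \emph{balanced} if their lengths differ by at most one. Fix one, and let $B(T,K)$ be the value for a player who switches only between its batches. The gradients in a batch sum to a point of $\lceil T/K\rceil\G$. Also, the adversary can always play zero after round $K$. Hence
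\begin{equation}\label{eq:easy}
V(K)\le V(T,K)\le B(T,K)\le V_{\lceil T/K\rceil}(K).
\end{equation}

\paragraph{Related Work}
The closest work is that of \citet{chen}, who study this game and prove $V(T,K)\ge T/\sqrt K$ when $\X$ and $\G$ are Euclidean unit balls in dimension $d\ge2$. For $\X=\G=[-1,1]$ they obtain
\[
\frac{T}{\sqrt{2K}}\le V(T,K)\le\Big\lceil\frac TK\Big\rceil\sqrt{\frac{2(K+1)}{\pi}},
\]
and they also treat the cube. Their arguments rest on orthogonality and on quadratic potentials. We borrow two devices from them: an adversary that repeats its gradient until the player moves, and the observation that squared block lengths sum to at least $T^2/K$. To our knowledge, no matching lower bound was known for general $\X$ and $\G$.

Batching goes back at least to \citet{merhav}. \citet{devulapalli} prove an upper bound of the form $(T/K)V(K)$ in a continuous-time model with $K$ queries. \citet{qiao} give regret rates when the environment imposes the batches, so that the player has no control over timing. Against an \emph{oblivious} adversary, randomized players can beat batching \citep{altschuler,sherman}. Our lower bounds apply to deterministic players in that model.

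Our method comes from \citet[Theorem 1]{mcmahan}. For $x_t\in\R$, $g_t\in[-1,1]$, and a benchmark $L(g_1,\dots,g_T)$ that is bounded below and concave in each argument, that theorem says the conditional value of the game is the expectation of $-L$ when the remaining gradients are fair signs. The optimal play is half the difference between the conditional values after $-1$ and after $+1$. An antecedent for binary prediction is due to \citet{cover}. The recursion in Section~\ref{sec:gen} generalizes sequential Rademacher complexity \citep{rst}.

\section{Fixed and Adaptive Schedules}\label{sec:sched}

The timing of switches is a real resource. For the interval with $K=3$, \citet{chen} show that the optimal first switch comes near round $0.29T$ rather than $T/3$.

Control over timing also breaks the usual lower bound. Take $\X=\G=[-1,1]$ and $T\gg K\gg1$, and suppose the adversary draws one fair sign for each of $100K$ equal blocks. The benchmark term has order $T/\sqrt K$. But the player can wait at $0$, read the first gradient of a block, and profit from the rest of that block. With $K$ switches this earns a reward of order $T$. Nor does it help to hold a fair sign until the player moves, since the player then leaves at once if it is losing and stays if it is winning.

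The key step in \citet{mcmahan} is that an unconstrained player forces the adversary's move to have mean zero. This determines the probabilities of the two outcomes and makes the player's choice irrelevant. We apply the same step to a whole stretch of rounds. Suppose the player would hold $x$ for $u_+$ rounds against repeated $g$, and for $u_-$ rounds against repeated $-g$. There is exactly one coin that gives the displacement mean zero:
\begin{equation}\label{eq:coin}
\Pr(+)=\frac{u_-}{u_++u_-},\qquad \Pr(-)=\frac{u_+}{u_++u_-}.
\end{equation}
Under this coin the expected loss is zero for every $x$. The player's remaining power is to choose the step sizes of a martingale, and the budget forces the squares of these steps to have a large sum.

To quantify this, let $Q(T,K)\ge T^2/K$ be the least sum of squares of $K$ nonnegative integers with sum $T$. Any integers $u,m$ satisfy $(u-m)(u-m-1)\ge0$, that is,
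\begin{equation}\label{eq:tangent}
u^2\ge(2m+1)u-m(m+1).
\end{equation}
So $Q(T,K)\ge(2m+1)T-m(m+1)K$ for every integer $m$. Equality holds for $m=\lfloor T/K\rfloor$, and balanced lengths attain it. If $T\ge K$, then this $m$ is at least one and $Q(T,K)\ge Km^2$. Therefore, for $0\le j\le K$,
\begin{equation}\label{eq:Qstable}
Q(T-j,K+j)\ge Q(T,K)-j(m^2+3m+1)\ge(1-5j/K)\,Q(T,K).
\end{equation}

\section{General Linear Optimization with Few Switches}\label{sec:gen}

Outside Euclidean geometry, a large sum of squares does not by itself give large regret, because the directions must also be chosen well. Our adversary separates the two tasks. It keeps to one direction until the squared steps reach a quota, and then treats the total displacement as a single random step of a shorter game.

Call $S=\Delta_1+\dots+\Delta_J$ a \emph{$(q,\ell)$-walk} if the $\Delta_i$ are real martingale differences on a finite probability space, $|\Delta_i|\le\ell$, and $\sum_i\Delta_i^2=q$ on every outcome. For bounded random variables, write $\xi\preceq S$ if $\E\phi(\xi)\le\E\phi(S)$ for all convex $\phi:\R\to\R$. Given a bounded real random variable $\xi$ with mean zero, define
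\begin{equation}\label{eq:rec}
R^\xi_0(z)=-L(z),\qquad R^\xi_{j+1}(z)=\max_{g\in\G}\ \E\, R^\xi_j(z+\xi g).
\end{equation}
We drop the superscript when it is clear. By induction each $R_j$ is finite and convex, hence continuous, so the maximum is attained.

\begin{theorem}\label{thm:main}
Consider a standard or unconstrained game with symmetric $\G$. For integers $1\le n\le K\le T$, let
\[
\ell=2\lfloor T/K\rfloor+1,\qquad q=\frac{Q(T-n+1,\,K+n-1)}{n}.
\]
If $\xi\preceq S$ for every $(q,\ell)$-walk $S$, then $V(T,K)\ge R_n^\xi(0)$.
\end{theorem}

\begin{proof}
Fix a deterministic strategy that respects the budget. We construct a random gradient sequence on which its expected regret is at least $R_n(0)$.

\emph{The adversary.} It plays $n$ \emph{stages}, followed by zeros. Consider a stage that starts from gradient sum $z$ and has $j$ stages after it. The adversary chooses a $g$ attaining the maximum that defines $R_{j+1}(z)$, and sets a counter $r=q$.

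The stage consists of \emph{runs}. A run has a sign $s\in\{+1,-1\}$, and on its $i$th round the gradient is
\[
s\cdot\min\{1,\ \sqrt r-i+1\}\cdot g .
\]
The run ends after the first round $i$ on which at least one of the following holds:
\begin{itemize}
\item[(a)] $i\ge\sqrt r$;
\item[(b)] $i=\ell$;
\item[(c)] the game is over, or the player's next point differs from its current one.
\end{itemize}
These gradients lie in $\G$, which is symmetric and convex. Since the player is deterministic, the history before the run determines the lengths $\sigma_+,\sigma_-\ge1$ that the two signs would produce. Put $u_\pm=\min\{\sigma_\pm,\sqrt r\}$ and draw the sign according to \eqr{coin}. The run adds $\Delta g$ to the gradient sum, where $\Delta\in\{u_+,-u_-\}$ has conditional mean zero. The counter is then decreased by $\Delta^2$. It reaches zero exactly when (a) holds, and this ends the stage.

Throughout a run the player holds one point $x$, which is determined before the sign is drawn. Its loss on the run is $\Delta\,(g\cdot x)$. So its total expected loss is zero.

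\emph{All $n$ stages finish in time.} Suppose that on some outcome they do not. Then runs cover all $T$ rounds, at most $n-1$ runs satisfy (a), and $\sum\Delta^2<nq$. Let $T'=T-n+1$, $K'=K+n-1$ and $m=\lfloor T'/K'\rfloor$, so that $2m+1\le\ell$. To a run of length $\sigma$ assign the integer $u=\sigma-1$ if it satisfies (a), and $u=\sigma$ otherwise. Then $|\Delta|\ge u\ge0$ and $\sum u\ge T'$.

A run satisfying neither (a) nor (c) has $u=\ell$, so $u^2\ge(2m+1)u$. At most $K$ runs satisfy (c), so there are at most $K'$ other runs. To those we apply \eqr{tangent}. Summing gives
\[
\sum\Delta^2\ge(2m+1)T'-m(m+1)K'=Q(T',K')=nq,
\]
a contradiction.

\emph{The benchmark.} Condition on the history before a stage. The sum $S$ of the $\Delta$'s in that stage is a $(q,\ell)$-walk, after padding with zero increments. The function $w\mapsto R_j(z+wg)$ is convex, so
\[
\E\,R_j(z+Sg)\ge\E\,R_j(z+\xi g)=R_{j+1}(z).
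\]
Chaining these inequalities over the stages gives $\E[\Regret]=\E[-L(g_{1:T})]\ge R_n(0)$.
\end{proof}

\paragraph{A recipe for lower bounds}
Theorem~\ref{thm:main} reduces the problem to finding a law that every $(q,\ell)$-walk dominates. This question involves neither $\X$ nor $\G$, and the next lemma gives two answers. Let $\varepsilon$ be a fair sign, let $Z$ be a standard Gaussian, and let $Z_A$ be $Z$ clipped to $[-A,A]$. Put
\[
\err(q,\ell)=\ell\big(1+2\ln(1+q/\ell^2)\big).
\]
The ratio $\err(q,\ell)/\sqrt q$ depends only on $\ell/\sqrt q$ and tends to zero with it.

\begin{lemma}\label{lem:walk}
Every $(q,\ell)$-walk $S$ satisfies the following.
\begin{itemize}
\item[(i)] $\frac12\sqrt q\,\varepsilon\preceq S$.
\item[(ii)] $\big|\,\E|S-y|-\E|\sqrt qZ-y|\,\big|\le\err(q,\ell)$ for all $y\in\R$.
\item[(iii)] If $\err(q,\ell)\le\sqrt q\;\E(|Z|-A)_+$, then $\sqrt q\,Z_A\preceq S$.
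\end{itemize}
\end{lemma}

Part (i) is a form of the weak-type inequality for the square function \citep{burkholder}; a similar quadratic argument appears in \citet{chen}. Part (ii) is a martingale central limit estimate in the spirit of \citet{bolthausen} and \citet{rollin}. We prove the versions we need.

\begin{proof}
On a bounded interval, a convex function on $\R$ is an affine function plus a nonnegative mixture of the functions $|\cdot-y|$. So for mean-zero variables, $\xi\preceq S$ follows once $\E|\xi-y|\le\E|S-y|$ for all $y$. This inequality is automatic when $|\xi|\le|y|$ surely, since then $\E|\xi-y|=|y|\le\E|S-y|$. Write $M_i=\Delta_{1:i}-y$.

(i) Let $\rho=\sqrt q$ and $|y|<\rho/2$. We must show $\E|M_J|\ge\rho/2$. Let $\nu$ be the first $i$ with $|M_i|\ge\rho$, or $J$ if there is none. Let $Y=\sum_{i\le\nu}M_{i-1}\Delta_i$, which has mean zero. We use the identity
\[
2\sum_{i\le k}M_{i-1}\Delta_i=M_k^2-y^2-\sum_{i\le k}\Delta_i^2 .
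\]
If $|M_\nu|<\rho$, then $\nu=J$ and
\[
|M_\nu|-Y/\rho\ge|M_J|-M_J^2/(2\rho)+\rho/2\ge\rho/2 .
\]
Otherwise let $w=M_{\nu-1}$, so $|w|<\rho$. Then $Y\le w^2/2+w(M_\nu-w)$, and
\[
|M_\nu|-Y/\rho\ge|M_\nu|\Big(1-\frac{|w|}\rho\Big)+\frac{w^2}{2\rho}\ge\rho-|w|+\frac{w^2}{2\rho}\ge\frac\rho2 .
\]
Hence $\E|M_J|\ge\E|M_\nu|\ge\rho/2$.

(ii) Let $P(w,\tau)=\E|w+\sqrt\tau Z|$. Then $P_\tau=\frac12P_{ww}$, and $P_{ww}$ is twice the $N(0,\tau)$ density. In particular $|P_{www}|\le1/(2\tau)$ and $|P_{wwww}|\le\tau^{-3/2}$. Let $\tau_i=q+\ell^2-\sum_{k\le i}\Delta_k^2\ge\ell^2$. For a fixed $i$, consider
\[
f(s)=P(M_{i-1}+s\Delta_i,\ \tau_{i-1}-s^2\Delta_i^2),\qquad s\in[0,1].
\]
Here $f'(0)=\Delta_iP_w(M_{i-1},\tau_{i-1})$ has mean zero. The heat equation cancels the $P_{ww}$ terms in $f''$, leaving $f''(s)=-2s\Delta_i^3P_{www}+s^2\Delta_i^4P_{wwww}$. Since $|\Delta_i|\le\ell\le\sqrt{\tau_i}$, we have $|f''|\le2\ell\Delta_i^2/\tau_i$. Using $x\le2\ln(1+x)$ on $[0,1]$,
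\[
|f(1)-f(0)-f'(0)|\le\ell\Delta_i^2/\tau_i\le2\ell\ln(\tau_{i-1}/\tau_i).
\]
Summing and taking expectations,
\[
\big|\E P(S-y,\ell^2)-P(-y,q+\ell^2)\big|\le2\ell\ln(1+q/\ell^2).
\]
Both $P(S-y,\ell^2)-|S-y|$ and $P(-y,q+\ell^2)-P(-y,q)$ lie in $[0,\ell]$, which gives (ii).

(iii) For $|y|\le A$ we have $|Z_A-y|=|Z-y|-(|Z|-A)_+$. Multiply by $\sqrt q$, take expectations, and apply (ii) at the point $\sqrt q\,y$.
\end{proof}

The functions $R_j$ will also serve as potentials for the player. In the standard game $-L$ is subadditive and positively homogeneous. By induction, $R_j(z+w)\le R_j(z)+\max_{x\in\X}(-w\cdot x)$ for all $z,w$, and $R_j^{c\xi}(cz)=cR_j^\xi(z)$ for $c>0$. Consequently
\begin{equation}\label{eq:facts}
-\partial R_j(z)\subseteq\X\qquad\text{and}\qquad R_n^{c\xi}(0)=c\,R_n^\xi(0).
\end{equation}

\section{Deriving Minimax Values}\label{sec:values}

We now use the recipe with a sign, which gives a universal factor, and with a clipped Gaussian, which gives the leading constant. We then remove the symmetry assumption.

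\subsection{Batching is optimal up to a universal factor}\label{sec:const}

\begin{theorem}\label{thm:const}
In every standard or unconstrained game with symmetric $\G$, and for all $1\le K\le T$,
\[
V_{T/(7K)}(K)\le V(T,K)\le V_{\lceil T/K\rceil}(K).
\]
In particular, the standard game has $\frac{T}{7K}V(K)\le V(T,K)\le\lceil\frac TK\rceil V(K)$.
\end{theorem}

\begin{proof}
\eqr{easy} gives the upper bound, and also the lower bound when $T\le7K$. Suppose $T>7K$. Take $n=K$ in Theorem~\ref{thm:main} and put $\alpha=\sqrt q/4$. Since $q\ge(T-K)^2/(2K^2)$,
\[
\alpha\ge\frac{6}{7}\cdot\frac{T}{4\sqrt2\,K}\ge\frac T{7K}.
\]
By Lemma~\ref{lem:walk}(i) we may take $\xi=2\alpha\varepsilon$, so $V(T,K)\ge R_K(0)$.

It remains to show $V_\alpha(K)\le R_K(0)$, which is the usual symmetrization bound \citep{rst}. When the gradient sum is $z$ and $j+1$ rounds remain, play any $x\in-\partial R_j(z)$. This is feasible in the standard game by \eqr{facts}. For $g\in\alpha\G$,
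\begin{align*}
g\cdot x+R_j(z+g)&\le R_j(z-g)-R_j(z)+R_j(z+g)\\
&\le\tfrac12\big(R_j(z-2g)+R_j(z+2g)\big)\le R_{j+1}(z).
\end{align*}
The first step is the subgradient inequality, and the second uses convexity at the midpoints $z\pm g$. Summing over the rounds bounds the regret by $R_K(0)$.
\end{proof}

\paragraph{Transferring known rates}
Every minimax rate for an ordinary game with symmetric gradients now has a budgeted version. For $d\ge2$ experts, $\X$ is the simplex, $\G=[-1,1]^d$, and $V(K)=\Theta(\min\{K,\sqrt{K\ln d}\})$ \citep{plg,orabona}. Hence
\[
V(T,K)=\Theta\big(T\min\{1,\sqrt{(\ln d)/K}\}\big).
\]

For classification, let $\mathcal H\subseteq\{-1,1\}^d$ have Littlestone dimension $D$. Let $\X$ be its convex hull and let $\G$ be the unit $L_1$ ball. In this game the player deploys a mixture of classifiers, and each round brings a distribution on labeled examples. Here $V(K)=\Theta(\min\{K,\sqrt{DK}\})$ \citep{bendavid,alon}. So the best regret with $K$ deployed mixtures is $\Theta(T\min\{1,\sqrt{D/K}\})$, whatever rule triggers the updates.

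\paragraph{Betting with few changes of stake}
Take the unconstrained game with $\G=[-1,1]$ and $L(z)=-e^{|z|/s}$. The theorem of \citet{mcmahan} gives $V_\alpha(K)=\E\exp(\alpha|\varepsilon_{1:K}|/s)$, which lies between $\cosh(\alpha/s)^K$ and twice that quantity. By Theorem~\ref{thm:const}, a bettor with fewer than $K$ changes of stake can guarantee winnings of $e^{|g_{1:T}|/s}-O(1)$ if and only if $s=\Omega(T/\sqrt K)$.

\subsection{Batching attains the leading constant}\label{sec:sharp}

Throughout this subsection we consider the standard game and write $Q=Q(T,K)$. The symmetrization above loses a factor of two, so we first need a better player. We obtain one by smoothing the functions $R_j$, a technique from the analysis of Bellman equations \citep{krylov}.

\begin{lemma}\label{lem:player}
There is a constant $C$, depending only on $\X$ and $\G$, with the following property. Let $\xi$ have mean zero and variance $1/n$, with $|\xi|\le\eta$. Let $a_1,\dots,a_K>0$ satisfy $\sum_i a_i^2=1$ and $a_i^2\le1/n$. In the $K$-round game whose $i$th gradient lies in $a_i\G$, the player can guarantee $\Regret\le R_n^\xi(0)+C\eta^{1/3}$.
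\end{lemma}

\begin{proof}
The value of $C$ may change from line to line. By \eqr{facts} each $R_j$ is $C$-Lipschitz, and so $|R_{j+1}-R_j|\le C\eta$. Let $\lambda=\eta^{1/3}$, and let $U_j$ be the convolution of $R_j$ with the $N(0,\lambda^2I)$ density. Then $|U_j-R_j|\le C\lambda$ and $-\nabla U_j\in\X$. Placing two derivatives on the density gives
\begin{equation}\label{eq:smooth}
\|\nabla^3U_j\|\le C/\lambda^2,\qquad\|\nabla^2U_{j+1}-\nabla^2U_j\|\le C\eta/\lambda^2=C\lambda .
\end{equation}

For each fixed $g\in\G$, the inequality $R_{j+1}(z)\ge\E R_j(z+\xi g)$ is preserved by convolution. A Taylor expansion, with $\E|\xi|^3\le\eta/n$, then gives
\[
n\big(U_{j+1}(z)-U_j(z)\big)\ge\tfrac12g^\top\nabla^2U_j(z)\,g-C\lambda .
\]
Define $U(z,\tau)$ for $\tau\in[0,1]$ by linear interpolation of $U(z,j/n)=U_j(z)$. The left side above is the slope of $U(z,\cdot)$ on $[j/n,(j+1)/n]$. By \eqr{smooth}, $\nabla^2U(z,\tau)$ is within $C\lambda$ of $\nabla^2U_j(z)$ whenever $|\tau-j/n|\le2/n$. Let $\tau_i=1-\sum_{k\le i}a_k^2$. Integrating the slope over $[\tau_i,\tau_{i-1}]$, which has length $a_i^2\le1/n$, yields
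\[
U(z,\tau_{i-1})-U(z,\tau_i)\ge\tfrac12a_i^2\,g^\top\nabla^2U(z,\tau_i)\,g-C\lambda a_i^2 .
\]

On round $i$, with gradient sum $z$, play $x=-\nabla U(z,\tau_i)\in\X$. Note that $a_i\le n^{-1/2}\le\eta$. For any $g\in\G$,
\begin{align*}
a_ig\cdot x+U(z+a_ig,\tau_i)&\le U(z,\tau_i)+\tfrac12a_i^2\,g^\top\nabla^2U(z,\tau_i)\,g+Ca_i^3/\lambda^2\\
&\le U(z,\tau_{i-1})+C\lambda a_i^2 .
\end{align*}
Sum over $i$, and use $|U_j-R_j|\le C\lambda$ for $j=0$ and $j=n$.
\end{proof}

\begin{theorem}\label{thm:sharp}
Fix a standard game with symmetric $\G$. The limit $\kappa=\lim_{K\to\infty}V(K)/\sqrt K$ exists, and
\[
\frac{V(T,K)}{\sqrt{Q(T,K)}}\to\kappa,\qquad\frac{B(T,K)}{\sqrt{Q(T,K)}}\to\kappa
\]
as $K\to\infty$, uniformly over $T\ge K$. Moreover $\kappa>0$ unless $x\mapsto g\cdot x$ is constant on $\X$ for every $g\in\G$.
\end{theorem}

\begin{proof}
Define
\[
\kappa_-=\liminf_{K\to\infty}\inf_{T\ge K}\frac{V(T,K)}{\sqrt Q},\qquad
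\kappa_+=\limsup_{K\to\infty}\sup_{T\ge K}\frac{B(T,K)}{\sqrt Q},
\]
so that $\kappa_-\le\kappa_+$. Fix $A>0$ and $n\ge1$. Let $v=\E Z_A^2$ and $c(A,n)=R_n^{Z_A}(0)/\sqrt n$.

In Theorem~\ref{thm:main} we have $\ell^2\le9T^2/K^2\le9Q/K$, and $q\ge(1-5n/K)Q/n$ by \eqr{Qstable}. Thus $\ell/\sqrt q\to0$ uniformly in $T$. For large $K$, Lemma~\ref{lem:walk}(iii) lets us take $\xi=\sqrt q\,Z_A$. By \eqr{facts},
\begin{equation}\label{eq:lower}
V(T,K)\ge\sqrt{(1-5n/K)\,Q}\;c(A,n).
\end{equation}
Hence $c(A,n)\le\kappa_-$.

Next, let $m_1,\dots,m_K$ be the batch lengths and put $a_i=m_i/\sqrt Q$. Then $\sum_i a_i^2=1$ and $a_i^2\le4/K$. After division by $\sqrt Q$, the $i$th batch sum lies in $a_i\G$. For $K\ge4n$ we can apply Lemma~\ref{lem:player} with $\xi=Z_A/\sqrt{nv}$, and so
\[
\kappa_+\le\frac{c(A,n)}{\sqrt v}+C\Big(\frac A{\sqrt{nv}}\Big)^{1/3}\le\frac{\kappa_-}{\sqrt v}+C\Big(\frac A{\sqrt{nv}}\Big)^{1/3}.
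\]
The first inequality shows that $\kappa_+$ is finite. Let $n\to\infty$ and then $A\to\infty$, so that $v\to1$. We obtain $\kappa_+=\kappa_-$. Taking $T=K$, where $Q=K$, identifies this number as $\kappa$. Finally,
\[
\kappa\ge c(A,1)=\tfrac12\E|Z_A|\,\max_{g\in\G}\Big(\max_{x\in\X}g\cdot x-\min_{x\in\X}g\cdot x\Big).\qedhere
\]
\end{proof}

\paragraph{The hypercube}
For $\X=\G=[-1,1]^d$, \citet{mcmahan} shows $V(K)\sim d\sqrt{2K/\pi}$. Theorem~\ref{thm:sharp} therefore gives $V(T,K)\sim d\sqrt{2Q/\pi}$. For $d=1$ this closes the asymptotic gap between the constants $1/\sqrt2$ and $\sqrt{2/\pi}$ of \citet{chen}. In that case one stage suffices, and the error is explicit.

\begin{corollary}\label{cor:oned}
For $\X=\G=[-1,1]$ and all $1\le K\le T$,
\[
\Big|V(T,K)-\sqrt{2Q/\pi}\Big|\le\frac{3T}K\big(1+2\ln(1+K)\big).
\]
\end{corollary}

\begin{proof}
Let $\ell=2\lfloor T/K\rfloor+1$. Since $\ell\le3T/K$ and $Q\le K\ell^2$, it suffices to bound the left side by $\err(Q,\ell)$. Apply the theorem of \citet{mcmahan} to the batch averages. It gives regret $\E|\sum_i m_i\varepsilon_i|$, with plays in $[-1,1]$ because the conditional values are $1$-Lipschitz in the gradient sum. The sum $\sum_i m_i\varepsilon_i$ is a $(Q,\ell)$-walk, so Lemma~\ref{lem:walk}(ii) gives the upper bound.

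The lower bound is trivial if $\err(Q,\ell)\ge\sqrt Q\,\E|Z|$. Otherwise choose $A$ so that $\sqrt Q\,\E(|Z|-A)_+=\err(Q,\ell)$. Theorem~\ref{thm:main} with $n=1$ and Lemma~\ref{lem:walk}(iii) give $V(T,K)\ge\sqrt Q\,\E|Z_A|=\sqrt{2Q/\pi}-\err(Q,\ell)$.
\end{proof}

\paragraph{Many experts}
The conditions for \eqr{lower} do not involve the dimension, so we can also let $d$ grow.

\begin{corollary}\label{cor:experts}
Let $\X$ be the simplex and $\G=[-1,1]^d$. If $d\to\infty$ and $\ln d=o(K)$, then $V(T,K)\sim\sqrt{2Q\ln d}$, uniformly over $T\ge K$.
\end{corollary}

\begin{proof}
By Hoeffding's lemma, exponential weights with rate $\eta$ on the batch sums has regret at most $(\ln d)/\eta+\eta Q/2$. Optimizing $\eta$ gives the upper bound.

For the lower bound fix $A$, then fix a small $\delta>0$, and take $n=\lfloor\delta K\rfloor$. Then $\ell^2/q\le9\delta/(1-5\delta)$. So Lemma~\ref{lem:walk}(iii) applies, and \eqr{lower} holds, once $\delta$ is small enough in terms of $A$. Replace each maximum in \eqr{rec} by an average over sign vectors. This gives $R_n^{Z_A}(0)\ge\E\max_{i\le d}W_i$, where $W_i=\sum_{j\le n}\xi_j\varepsilon_{ij}$, the $\xi_j$ are copies of $Z_A$, and all these variables are independent.

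Given the $\xi_j$, the $W_i$ are i.i.d.\ with variance $s^2=\sum_j\xi_j^2$, and $s^2/n\to v=\E Z_A^2$ in probability. We use Kolmogorov's lower bound \citep[Lemma 8.1]{lt}. It states that for each $\gamma>0$ there are $t_0,c_0>0$ such that a sum $W$ of independent centered variables bounded by $A$, with total variance $s^2$, satisfies $\Pr(W>ts)\ge e^{-(1+\gamma)t^2/2}$ whenever $t_0\le t\le c_0s/A$.

Fix $\gamma\in(0,1)$ and take $t=(1-\gamma)\sqrt{2\ln d}$. The condition on $t$ holds with probability tending to one. Since $(1+\gamma)(1-\gamma)^2<1$, we get $\max_iW_i>ts$ with probability tending to one. The negative part of the maximum has expectation at most $\E|W_1|\le\sqrt n$. As $\gamma$ is arbitrary, $c(A,n)\ge(1-o(1))\sqrt{2v\ln d}$. Substitute this in \eqr{lower}, and let $\delta\to0$ and then $A\to\infty$.
\end{proof}

\subsection{Adaptive switching wins against asymmetric adversaries}\label{sec:asym}

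Suppose the gradient sum can move quickly in one direction but only slowly in the other. To keep the sum near zero, the adversary must spend most of its time moving slowly. The player can exploit this by measuring its batches in distance travelled.

\begin{theorem}\label{thm:asym}
Consider the standard game with $\X=[-1,1]$ and $\G=[-b,a]$, where $a>b>0$. As $K\to\infty$ and $T/K\to\infty$,
\[
V(T,K)\sim\frac{2ab}{a+b}\sqrt{\frac2\pi}\,\frac T{\sqrt K},
\qquad\text{whereas}\qquad
B(T,K)\ge(1-o(1))\sqrt{ab}\,\sqrt{\frac2\pi}\,\frac T{\sqrt K}.
\]
\end{theorem}

\begin{proof}
Let $H=2ab/(a+b)$ and $\beta=(a-b)/(a+b)\in(0,1)$. We have $|g|=H+\beta g$ at both endpoints of $\G$, and so $|g|\le H+\beta g$ on all of $\G$. Hence the distance $\Lambda_t=\sum_{s\le t}|g_s|$ satisfies
\begin{equation}\label{eq:dist}
\Lambda_t\le Ht+\beta g_{1:t},
\end{equation}
with equality if only endpoints are played.

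\emph{Upper bound on $V$.} Let $\theta=HT/(K-1)$. The player closes a batch as soon as the distance travelled within it reaches $\theta$. Each batch sum is then at most $\theta+a$ in absolute value. On the first $K-1$ batches the player follows the minimax strategy for $K-1$ rounds with gradients in $[-\theta-a,\theta+a]$. If the game ends early, the missing batch sums count as zero. By Corollary~\ref{cor:oned}, applied with no budget, the regret on these batches is at most $(1+o(1))(\theta+a)\sqrt{2K/\pi}$, and $\theta+a\sim HT/K$.

If batch $K-1$ closes on round $t_0$, the player uses $x_t=-1$ for all $t>t_0$. This makes at most $K-1$ switches in total. For $t\ge t_0$ we have $\Lambda_t\ge HT$, so $g_{1:t}\ge0$ by \eqr{dist}. Each later round therefore changes the regret by $-g_t+|g_{1:t}|-|g_{1:t-1}|=0$.

\emph{Lower bound on $V$.} Fix $\gamma\in(0,1)$, and now let $\theta=(1-\gamma)HT/K$ and $q=K\theta^2$. Run a single stage of the adversary of Theorem~\ref{thm:main} with quota $q$, followed by zeros, with these changes. A run repeats $a$ or $-b$, according to its sign. Rule (a) ends the run when its displacement reaches $\sqrt r$ in absolute value, the last gradient being shortened to land there exactly. Rule (b) ends it after $\lceil2\theta/b\rceil$ rounds. In \eqr{coin}, $u_\pm$ are the two possible absolute displacements.

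As before, the displacements $\Delta$ are martingale differences and the expected loss is zero. They are bounded by $\ell'=a\lceil2\theta/b\rceil=o(\sqrt q)$. With $S=g_{1:T}$, we have $\E[\Regret]=\E|S|$ and $\E S^2\le q$.

Let $F$ be the event that the stage is unfinished when the game ends. On $F$ only endpoints are played. A run ended by (b) has $|\Delta|\ge2\theta$, so $\Delta^2\ge2\theta|\Delta|$. There are at most $K$ other runs, and they have $\Delta^2\ge2\theta|\Delta|-\theta^2$. Thus $q>2\theta\Lambda_T-K\theta^2$, which says $\Lambda_T<(1-\gamma)HT$. Equality in \eqr{dist} now gives $|S|>\gamma HT$. By Chebyshev's inequality, $\Pr(F)\le1/(\gamma^2K)$.

On $F$, append fictitious fair steps of size at most $\ell'$ until the squares sum to $q$. The result is a $(q,\ell')$-walk $S'$ with $\E|S'-S|\le\Pr(F)\sqrt q$. Lemma~\ref{lem:walk}(ii) gives $\E|S|\ge(\sqrt{2/\pi}-o(1))\sqrt q$. Since $\sqrt q=(1-\gamma)HT/\sqrt K$ and $\gamma$ is arbitrary, the lower bound follows.

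\emph{Lower bound on $B$.} Throughout batch $i$, of length $m_i$, play $\zeta_i$. Take the $\zeta_i$ to be i.i.d.\ on $\{a,-b\}$ with mean zero, so that their variance is $ab$. The expected regret is $\E|\sum_i m_i\zeta_i|$. By the central limit theorem and uniform integrability, this is $(1+o(1))\sqrt{2ab\,Q(T,K)/\pi}$.
\end{proof}

Adaptive switching thus replaces the geometric mean of $a$ and $b$ by their harmonic mean. The ratio of the two is unbounded, so Theorem~\ref{thm:const} cannot hold for all convex $\G$ with any universal factor. Combined with Theorem~\ref{thm:sharp}, this gives a characterization.

\begin{corollary}\label{cor:iff}
Suppose $\G$ contains the origin in its interior. Then $\G$ is symmetric if and only if, for every compact convex $\X$ with more than one point, $B(T,K)/V(T,K)\to1$ as $K\to\infty$ and $T/K\to\infty$.
\end{corollary}

\begin{proof}
If $\G$ is symmetric, Theorem~\ref{thm:sharp} applies with $\kappa>0$. If it is not, its support function is not even. So there is a $u$ with $\{g\cdot u:g\in\G\}=[-b,a]$ and $a>b>0$. When $\X$ is the segment from $-u$ to $u$, the regret depends on each $g_t$ only through $g_t\cdot u$. This is the game of Theorem~\ref{thm:asym}.
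\end{proof}

We do not determine the leading constant for general asymmetric games in dimension $d\ge2$, nor the best factor that can replace $7$ in Theorem~\ref{thm:const}.

\appendix
\section{A Budget That Holds in Expectation}\label{ap:exp}

\citet{sherman} limit only the expected number of switches. Against an adaptive adversary, this relaxation changes the value by at most a universal factor.

\begin{theorem}
Consider a standard game with symmetric $\G$, and an integer $1\le k\le T$. There is an adaptive adversary against which every randomized player making at most $k$ switches in expectation has
\[
\E[\Regret]\ge\frac1{2000}\cdot\frac Tk\,V(k).
\]
\end{theorem}

\begin{proof}
We may assume $V(k)>0$. Let $K=100k+1$. If $T\le7K$, the adversary forces regret at least $V(k)/2$ in the first $k$ rounds and then plays zero. This suffices because $T/k\le707$.

Suppose $T>7K$, and let $W=(T/K)V(K)\ge(T/k)V(k)/101$. Consider the perfect-information game with no budget and payoff
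\[
\Regret+6W\cdot\mathbf 1\{\text{the player switches at least }K-1\text{ times}\}.
\]
We claim that its value is at least $W/7$. Given the claim, backward induction provides an adversary that secures payoff at least $W/8$ on every play. By Markov's inequality the indicator has expectation at most $1/100$. So $\E[\Regret]\ge(1/8-6/100)W$, which proves the theorem.

To prove the claim, fix a deterministic strategy. Its \emph{frozen} version agrees with it up to and including switch number $K-1$, and never moves afterwards. Run the adversary from the proof of Theorem~\ref{thm:const} against the frozen version. This gives $\E[-L(g_{1:T})]\ge W/7$.

Let $F$ be the event that switch number $K-1$ occurs. Let $\nu$ be the last round before that switch, with $\nu=T$ outside $F$. By rule (c), no run contains both round $\nu$ and round $\nu+1$. Against the original strategy, play the same gradients through round $\nu$ and zeros afterwards. The expected loss is still zero, so the expected payoff is $\E[-L(g_{1:\nu})]+6W\Pr(F)$.

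Now condition on a history through round $\nu$ that lies in $F$. The frozen player makes no further switch after round $\nu+1$, and all $K$ stages finish. So every remaining run ends by (a) or (b). Thus $g_{\nu+1:T}$ is a sum of at most $K+T/\ell\le2K$ martingale differences, each in $\ell\G$. Such a sequence, padded with zeros, gives every player of the ordinary $2K$-round game zero expected loss. The conditional expectation of $-L(g_{\nu+1:T})$ is therefore at most
\[
\ell\,V(2K)\le2\ell\,V(K)\le6W,
\]
where the first inequality comes from restarting after $K$ rounds. Since $-L$ is subadditive,
\[
\E[-L(g_{1:\nu})]+6W\Pr(F)\ge\E[-L(g_{1:T})]\ge W/7.\qedhere
\]
\end{proof}

\end{document}
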